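# Exact Exponential Rate and an $N^{1/5}$ Correction in Sample Average Approximation of Stochastic Programs with Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known error estimates for the sample average approximation (SAA) of programs with second order dominance constraints are upper bounds of the form $Ce^{-\beta N}$. We determine the first two terms of the logarithm of the probability that the SAA problem accepts a decision from a given compact set. We assume that the data are bounded, that dominance is imposed over a compact interval, and that outcome and benchmark have a $C^2$ joint density which is continuous in the decision and positive on the diagonal over that interval. The probability is then $\exp(-\beta N-\kappa N^{1/5}+o(N^{1/5}))$. Both constants are expressed through one concave utility function, and $\kappa$ also involves a universal constant of integrated Brownian motion. The coefficient $\kappa$ is positive exactly when this utility has nonzero curvature on a set of positive length, and then no formula with a polynomial prefactor can hold. The expansion covers lower deviations of the optimal value for deterministic objectives. Under sharpness and regularity conditions at the most likely wrong decision, it also covers stationary points.

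**Key words.** Second order dominance, sample average approximation, stationary points, exact large deviations, integrated Brownian motion

**AMS subject classification:** 90C15, 90C34, 60F10, 60G15

## 1 Introduction

Let $\xi$ be a random vector with law $P$ and support $\Xi$, let $Z_0\subset\mathbb R^n$ be closed and convex, and let $a<b$. We study the program

$$\min_{z\in Z_0}\ \mathbb E[H(z,\xi)]\quad\text{s.t.}\quad f(z,\eta):=\mathbb E[F(z,\eta,\xi)]\le0,\quad\forall\eta\in[a,b],\tag{1.1}$$

where $F(z,\eta,\xi):=(\eta-G(z,\xi))_+-(\eta-Y(\xi))_+$. The constraint, due to Dentcheva and Ruszczyński [7], asks that the outcome $G$ dominate the benchmark $Y$ in the second order over $[a,b]$. An i.i.d. sample $\xi^1,\dots,\xi^N$ gives the SAA problem

$$\min_{z\in Z_0}\ h_N(z):=\frac1N\sum_{i=1}^NH(z,\xi^i)\quad\text{s.t.}\quad f_N(z,\eta):=\frac1N\sum_{i=1}^NF(z,\eta,\xi^i)\le0,\quad\forall\eta\in[a,b].\tag{1.2}$$

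We write $\mathcal F$ and $\mathcal F_N$ for the two feasible sets.

Hu, Homem-de-Mello and Mehrotra [12] obtained exponential bounds for approximate feasible sets of such problems. Sun and Xu [17] bounded by $C(\alpha)e^{-N\beta(\alpha)}$ the probability that an SAA stationary point is at distance at least $\alpha$ from the true ones. They noted that the constants govern the sample size, but did not determine them. More recently, Arvanitis [1] bounded the probability of false dominance in regularized portfolio problems, and Tian and Royset [18] proved uniform laws for subdifferentials of broad classes of integrands. These results control the error from above and do not identify its probability.

In finite dimensions, the probability that a sample mean falls in a convex body is, under standard conditions, an exponential multiplied by a factor lying between two powers of $N$; see Bahadur and Ranga Rao [2] and Ney [15]. One might expect the same for (1.2). We show that this can fail, and we find the correct law.

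Suppose that the data are bounded and that, for $z$ in a compact set $\mathcal Z\subset Z_0$, the pair $(G(z,\xi),Y(\xi))$ has a smooth density which is positive on the diagonal over $[a,b]$ (Assumptions 2.1 and 2.2). Theorem 4.1 states that

$$\log\operatorname{Prob}\{\mathcal F_N\cap\mathcal Z\neq\emptyset\}=-\beta N-\kappa^*N^{1/5}+o(N^{1/5}),\qquad \kappa^*=\gamma\int_a^b\big(\sigma(\eta)\,|u''(\eta)|\big)^{2/5}d\eta.\tag{1.3}$$

Here $u$ is the utility, among those generated by the constraint, that minimizes $\mathbb E[e^{u(G)-u(Y)}]$ at the most likely decision in $\mathcal Z$. The minimum is $e^{-\beta}$. The function $\sigma^2$ is the sum of the densities of $G$ and $Y$ under the corresponding exponential tilt, and $\gamma\in(0,\infty)$ is universal. No regularity of $u$ is assumed. Theorem 4.2 gives (1.3) for the event that $\mathcal Z$ contains an SAA stationary point, under a sharpness condition, a constraint qualification and a cone condition at that decision.

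The second term comes from the continuum of constraints. The cheapest way for a sample to make a wrong decision feasible can be to make the constraint bind on a whole interval. There the slack behaves like an integrated random walk which must stay positive and is penalized by its area. It pays a fixed price on each of about $N^{1/5}$ stretches.

For a single decision, the first term of (1.3) is an instance of Csiszár's theory [5], and our change of measure is the dominating point representation of [15, 8]. The contribution here is the second term. Its closest relatives are the cube-root laws for Brownian motion above a curved barrier, due to Groeneboom [10] and Ferrari and Spohn [9]. Integrated Brownian motion at the length scale $N^{-1/5}$ is familiar from convex estimation [11], and its small ball constant was shown to exist in [14]. Lemma 3.1 uses the saddlepoint method [6] in growing dimension; compare [16].

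Section 2 identifies the constants. Section 3 replaces the sample by a Gaussian Markov process with the required relative accuracy. Section 4 proves the main results and gives an explicit example.

## 2 The exponent and the second coefficient

### 2.1 Notation and preliminaries

Fix a nonempty compact set $\mathcal Z\subset Z_0$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $N$ or $z\in\mathcal Z$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\mathcal M$ for the finite nonnegative measures on $[a,b]$, and $\|\mu\|$ for total mass. As in [17], $z\in\mathcal F_N$ is a *stationary point* of (1.2) if some $\mu\in\mathcal M$ satisfies

$$0\in\nabla h_N(z)+\int\partial_zf_N(z,\eta)\,\mu(d\eta)+\mathcal N_{Z_0}(z),\qquad\int f_N(z,\eta)\,\mu(d\eta)=0,$$

where $\partial_z$ is the Clarke subdifferential and $\mathcal N_{Z_0}$ is the normal cone. The next two assumptions are in force throughout.

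**Assumption 2.1** *The set $\Xi$ is compact, and $Y,G,H,\nabla_zG,\nabla_zH$ are continuous.*

**Assumption 2.2** *For $z\in\mathcal Z$ the pair $(G(z,\xi),Y(\xi))$ has a density $\rho_z$. The map $z\mapsto\rho_z$ is continuous from $\mathcal Z$ into $C^2(\mathbb R^2)$, and $\rho_z(\eta,\eta)>0$ for $\eta\in[a,b]$.*

No convexity of $G$ or $H$ is needed. In the portfolio model $G=z^T\xi$, $Y=y^T\xi$, Assumption 2.2 holds if $\xi$ has a compactly supported $C^2$ density, each $z\in\mathcal Z$ is linearly independent of $y$, and the density is positive somewhere on each set $\{z^T\xi=y^T\xi=\eta\}$, $\eta\in[a,b]$.

Fix $D>1+\max(|a|,|b|)$ such that all $\rho_z$ vanish outside $[-D,D]^2$. By compactness there is $\delta_0\in(0,1)$ with

$$\rho_z(x,y)\ge c\quad\text{for }x,y\in[a-\delta_0,b+\delta_0],\ |x-y|\le\delta_0.\tag{2.1}$$

We use three standard Gaussian facts [3, 13].

**(G1)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$. The same holds for the supremum norm of a continuous centered Gaussian process on a compact interval, with $L^2$ its largest variance.

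**(G2)** (Feldman–Hájek) Let $E$ be a symmetric Hilbert–Schmidt operator with $\mathrm{Id}-E\ge c$. The centered Gaussian process with covariance $\mathrm{Id}-E$ has a positive density with respect to the one with covariance $\mathrm{Id}$. The logarithm of this density is
$$-\tfrac12\sum_k\Big[\frac{e_k}{1-e_k}\,g_k^2+\log(1-e_k)\Big],$$
where $e_k$ are the eigenvalues of $E$ and $g_k$ are the corresponding coordinates. It is a Wiener polynomial of degree two, and it depends continuously in $L^2$ on $E$ in the Hilbert–Schmidt norm.

**(G3)** Every nonzero Wiener polynomial $\Delta$ of degree at most two satisfies $\mathbb E\exp(c_0|\Delta|/\|\Delta\|_{L^2})\le2$, where $c_0>0$ is absolute.

### 2.2 The tilted problem

For $\mu\in\mathcal M$ define the concave nondecreasing utility $u_\mu(x):=-\int(\eta-x)_+\,\mu(d\eta)$, and put

$$\Lambda_z(\mu):=\log\mathbb E\big[e^{u_\mu(G(z,\xi))-u_\mu(Y(\xi))}\big],\qquad I(z):=-\inf_{\mu\in\mathcal M}\Lambda_z(\mu).$$

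**Proposition 2.1**

*(i) $\Lambda_z$ has a unique minimizer $\mu_z$. It is bounded and weakly continuous in $z\in\mathcal Z$, and $I$ is Lipschitz on $\mathcal Z$.*

*(ii) Let $u_z:=u_{\mu_z}$, $dQ_z:=e^{u_z(G)-u_z(Y)+I(z)}dP$ and $s_z(\eta):=-\mathbb E_{Q_z}[F(z,\eta,\xi)]$. Then*
$$s_z\ge0\ \text{ on }[a,b],\qquad\int s_z\,d\mu_z=0,\tag{2.2}$$
*and these conditions characterize $\mu_z$. In particular, $I(z)=0$ if and only if $z\in\mathcal F$.*

**Proof.** Part (i). By (2.1), the event $\{G\ge a,\ Y\le a-\delta_0/4\}$ has probability at least $c$. On it, $-F\ge\delta_0/4$ for all $\eta\in[a,b]$. Hence $\Lambda_z(\mu)\ge\delta_0\|\mu\|/4-C$, and the minimization can be restricted to a fixed weakly compact set. On that set $\Lambda$ is jointly continuous and uniformly Lipschitz in $z$.

It remains to prove uniqueness, which then gives continuity of $\mu_z$. If $\mu$ and $\mu'$ are minimizers and $w=u_\mu-u_{\mu'}$, equality in Hölder's inequality shows that $w(G)-w(Y)$ is almost surely constant. By (2.1), $w$ is constant on a neighborhood of $[a,b]$, so $\mu=\mu'$.

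Part (ii). The function $\Lambda_z$ is convex, and its derivative at $\mu_z$ in a direction $\nu$ is $\int s_z\,d\nu$. Thus (2.2) is the optimality condition on the cone $\mathcal M$. The zero measure satisfies it exactly when $z\in\mathcal F$. ∎

Let $S_z:=-Nf_N(z,\cdot)$ be the total slack. Then $z\in\mathcal F_N$ means $S_z\ge0$ on $[a,b]$. For every event $\mathcal E$ determined by the sample,

$$\operatorname{Prob}(\mathcal E)=e^{-NI(z)}\,\mathbb E_{Q_z}\big[e^{-\int S_z\,d\mu_z};\ \mathcal E\big],\tag{2.3}$$

where on the right the sample is drawn from $Q_z$.

Let $q_z$ be the density of $(G,Y)$ under $Q_z$, with marginals $q_z^G$ and $q_z^Y$, and put $\sigma_z^2:=q_z^G+q_z^Y$. These functions are jointly continuous in $z$ and their arguments. Let $m_z$ be the density of the absolutely continuous part of $\mu_z$, so that $m_z=-u_z''$ almost everywhere. Weak continuity of $\mu_z$ says nothing about $m_z$, so we need the following result.

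**Proposition 2.2** *There are open sets $O_z\subset(a,b)$, possibly empty, with the following properties.*

*(i) On $O_z$ we have $s_z=0$, and $\mu_z$ has a continuous positive density there. Off $O_z$ the measure $\mu_z$ is singular.*

*(ii) If $J\subset O_{\bar z}$ is a compact interval, then $J\subset O_z$ for $z$ near $\bar z$, and $m_z\to m_{\bar z}$ uniformly on $J$ as $z\to\bar z$.*

**Proof.** Define
$$v_z(x):=\frac12\log\frac{\int\rho_z(t,x)e^{u_z(t)}dt}{\int\rho_z(x,t)e^{-u_z(t)}dt}.$$
The map $z\mapsto v_z$ is continuous into $C^2[a,b]$. Dropping the index $z$, we have $s''=q^Y-q^G$ and $q^Y/q^G=e^{2(v-u)}$. So $s''$ has the sign of $v-u$. Let $O$ be the interior of
$$O':=\{\eta\in(a,b):s(\eta)=0,\ v''(\eta)<0\}.$$

Part (i). At each zero of $s$ in $(a,b)$ we have $s'=0$. At each nonisolated zero we therefore have $s''=0$, and so $u=v$. In particular, $\mu$ has density $-v''$ on $O$. Comparing second order expansions gives $u''=v''$ almost everywhere on $\{s=0\}$. Since $\mu$ is carried by $\{s=0\}$ and $m\ge0$, it follows that $m=0$ almost everywhere off $O'$.

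We claim that the zeros of $s$ in any component of $\{v''<0\}\cap(a,b)$ form a connected set. Otherwise that component contains zeros $\eta_1<\eta_2$ with $s>0$ between them. There $u$ is affine, so $v-u$ is concave. Since $s=s'=0$ at both ends, $s''$ is positive at points of $(\eta_1,\eta_2)$ arbitrarily close to each end. By concavity $v-u>0$ throughout $(\eta_1,\eta_2)$, which contradicts $s'(\eta_1)=s'(\eta_2)$. This proves the claim. Hence $O'\setminus O$ is countable, and (i) follows.

Part (ii). Take a compact interval $J'\subset O_{\bar z}$ containing $J$ in its interior. For $z$ near $\bar z$ we have $v_z''<0$ on $J'$, and $\mu_z$ charges both components of $J'\setminus J$. By the claim, $s_z$ vanishes on a neighborhood of $J$. Thus $J\subset O_z$ and $m_z=-v_z''$ on $J$. ∎

### 2.3 The universal constant

Let $B$ be a standard Brownian motion and let $\varsigma$ be a bounded deterministic function. Put
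$$X(t)=x+vt+\int_0^t(t-r)\varsigma(r)\,dB(r).$$
The *state* $(X,X')$ is a Markov process. We call $\mathbb E_{x,v}[e^{-\int X};\mathcal E]$ the *weight* of an event $\mathcal E$, the integral being taken over the time interval under consideration. For $\varsigma\equiv1$ define

$$\Gamma(T):=\sup_{x,v}\mathbb E_{x,v}\big[e^{-\int_0^TX};\ X\ge0\text{ on }[0,T]\big],\qquad\gamma:=-\lim_{T\to\infty}\frac1T\log\Gamma(T).$$

The Markov property makes $\Gamma$ submultiplicative. So the limit exists and $\Gamma(T)\ge e^{-\gamma T}$ for all $T$. The second coefficient of our expansion is

$$\kappa(z):=\gamma\int_a^b(\sigma_zm_z)^{2/5}\,d\eta.\tag{2.4}$$

Let $\mathcal K:=[\frac12,\frac32]\times[-\frac12,\frac12]$.

**Lemma 2.1** *We have $0<\gamma<\infty$. For every $\epsilon>0$ there are $L,A,\delta>0$ such that, whenever $|\varsigma-1|\le\delta$:*

*(i) from every initial state, the event $\{X\ge0\text{ on }[0,L]\}$ has weight at most $e^{-(\gamma-\epsilon)L}$;*

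*(ii) from every initial state in $\mathcal K$, the event $\{0<X<A\text{ on }[0,L],\ (X(L),X'(L))\in\mathcal K\}$ has weight at least $e^{-(\gamma+\epsilon)L}$.*

**Proof.** First let $\varsigma\equiv1$. The variable $\int_0^TX$ is Gaussian with variance $T^5/20$. Hence $\Gamma(T)\le(10/\pi T^5)^{1/2}$, and $\gamma>0$.

For each compact $\mathcal C\subset(0,\infty)\times\mathbb R$ there is $c>0$ such that

$$\operatorname{Prob}_{x,v}\{c<X<1/c\text{ on }[0,t],\ (X(t),X'(t))\in\mathcal A\}\ge c|\mathcal A|\tag{2.5}$$

for all $(x,v)\in\mathcal C$, $t\in[1,2]$ and Borel $\mathcal A\subset\mathcal C$. Indeed, the final state has a continuous positive density. Given both end states, $X$ is a cubic polynomial plus a Gaussian bridge whose support consists of all $C^1$ functions with zero end states. So the conditional probability of staying positive is positive and lower semicontinuous, and compactness gives (2.5).

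Let $\underline\Gamma(T)$ be the infimum, over initial states in $\mathcal K$, of the weight of positive paths on $[0,T]$ that end in the interior of $\mathcal K$. Iterating (2.5) gives $\underline\Gamma(T)\ge e^{-C_0T}$ for $T\ge1$, with $C_0$ absolute. In particular $\gamma<\infty$. We next show that

$$\lim_{T\to\infty}T^{-1}\log\underline\Gamma(T)=-\gamma.\tag{2.6}$$

Fix $\theta\in(0,1/4)$. Put $A_0=3(\gamma+1)/\theta$ and $\mathcal C_0=[0,A_0]\times[-1,1]$. For large $T$, a nonnegative path with $\int_0^TX\le(\gamma+1)T$ visits $\mathcal C_0$ in every subinterval of length $\theta T$. To see this, take $t_0$ in the middle third with $X(t_0)\le A_0$ and minimize $X(t)+|t-t_0|$ over the subinterval. From some initial state, these paths have weight at least $e^{-\gamma T}/2$.

Let $\tau$ be the first visit to $\mathcal C_0$ after time $(1-2\theta)T$. The strong Markov property at the first visit to $\mathcal C_0$ yields a state $(x_1,v_1)\in\mathcal C_0$ with
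$$\mathbb E_{x_1,v_1}\big[e^{-\int_0^\tau X};\ X\ge0\text{ on }[0,\tau],\ \tau\le(1-\theta)T\big]\ge e^{-\gamma T}/2.$$
Starting instead in the rectangle $(x_1,v_1)+[\theta,2\theta]\times[0,\theta/T]$ adds to each path an affine function with values in $[\theta,3\theta]$. This costs at most a factor $e^{-3\theta T}$. It also puts the states at times $0$ and $\tau$ in a compact subset of $(0,\infty)\times\mathbb R$ that does not depend on $T$.

By (2.5), the process passes from $\mathcal K$ to the rectangle in unit time with weight at least $c/T$. After the main stretch, it returns to $\mathcal K$ in unit time with weight at least $c$. The remaining time is at most $2\theta T$ and costs at most $e^{-2C_0\theta T}$. Letting $T\to\infty$ and then $\theta\to0$ proves (2.6).

Now fix $L$ with $\Gamma(L)\le e^{-(\gamma-\epsilon/4)L}$ and $\underline\Gamma(L)\ge e^{-(\gamma+\epsilon/2)L}$. Drive the processes with coefficients $\varsigma$ and $1$ by the same $B$. Their difference does not depend on the initial state, and it tends to zero in probability in $C^1[0,L]$ as $\delta\to0$.

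Part (i). When the difference is at most $\epsilon/4$, raise the second process by $\epsilon/4$. This bounds the weight by $e^{\epsilon L/2}\Gamma(L)+o(1)$ as $\delta\to0$.

Part (ii). If the assertion failed, it would fail along $\delta_k\to0$, $A_k\to\infty$ and a convergent sequence of initial states in $\mathcal K$. The event defining $\underline\Gamma(L)$ is open in $C^1[0,L]$. Fatou's lemma would then give $\underline\Gamma(L)\le e^{-(\gamma+\epsilon)L}$, a contradiction. ∎

## 3 Gaussian approximation

In this section the sample is drawn from $Q_z$, and we usually omit the index $z$. The expectation in (2.3) can be as small as $e^{-CN^{1/5}}$, so the usual additive error of a central limit theorem is too large. We need relative estimates.

Let $\mathcal W$ be the space of $w\in L^2[-D,D]$ that are affine to the left of $a$ and vanish to the right of $b$. Write $\|w\|$ for the $L^2$ norm, and set
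$$V(w):=\operatorname{Var}_Q\big(w(Y)-w(G)\big),\qquad V^0(w):=\int w^2\sigma^2.$$
Write $[a-\delta_0,b+\delta_0]$ as a finite chain of overlapping intervals $J$ of length at most $\delta_0/2$. Then

$$c\|w\|^2\le\sum_J\iint_{J\times J}(w(y)-w(x))^2\,dx\,dy\le CV(w),\qquad V(w)\le2V^0(w)\le C\|w\|^2.\tag{3.1}$$

For the first inequality, compare the means of $w$ on consecutive intervals, starting from the right of $b$, where $w=0$. The affine part is controlled by its norm on $[a-\delta_0,a]$. The second inequality follows from (2.1), because $w(y)-w(x)$ has mean zero on $J\times J$. The others are immediate.

Divide $[a,b]$ into $K=\lceil N^{3/10}\rceil$ equal cells with knots $\eta_0,\dots,\eta_K$. Let $w_1,\dots,w_d$, $d=K+1$, be a $V$-orthonormal basis of the span of the functions $(\eta_k-\cdot)_+$. Let $\psi\in\mathbb R^d$ be the vector $(w_k(Y)-w_k(G))_k$ minus its mean. It has identity covariance. Functions in the span satisfy $\|w\|_\infty\le C\sqrt K\|w\|$, so $|\psi|\le C\sqrt K$. Put $T_N=N^{-1/2}\sum_i\psi(\xi^i)$. Let $Z,Z'$ be standard Gaussian vectors in $\mathbb R^d$, independent of each other and of the sample.

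**Lemma 3.1** *Let $p$ and $\phi$ be the densities of $T_N+Z'/N$ and $Z+Z'/N$. For large $N$,*
$$|\log(p(x)/\phi(x))|\le CN^{1/10}\quad\text{whenever }|x|\le11\sqrt K,$$
*and both densities have mass at most $Ce^{-K}$ outside this ball.*

**Proof.** Let $M(\zeta)=\mathbb E\,e^{\zeta\cdot T_N}$ for $\zeta\in\mathbb C^d$, where the dot product is bilinear. For $|\zeta|\le c\sqrt{N/K}$, Taylor's formula gives

$$M(\zeta)=e^{\zeta\cdot\zeta/2+R(\zeta)},\qquad|R(\zeta)|\le C\sqrt{K/N}\,|\zeta|^3,\tag{3.2}$$

with $R$ analytic. On any ball of radius $O(\sqrt K)$ about the origin, (3.2) and Cauchy's estimate yield

$$|R|=O(K^2/\sqrt N)=O(N^{1/10}),\qquad|\nabla R|=O(K^{3/2}/\sqrt N)=o(1).\tag{3.3}$$

The tail assertion follows from Chernoff's bound applied to a $\frac12$-net of the unit sphere with at most $5^d$ points.

Let $|x|\le11\sqrt K$, $\omega=1+N^{-2}$ and $\theta=x/\omega$. Fourier inversion gives

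$$p(x)=(2\pi)^{-d}\int_{\mathbb R^d}M(\zeta)\,e^{\zeta\cdot\zeta/(2N^2)-\zeta\cdot x}\,dt,\qquad\zeta=\theta+it.\tag{3.4}$$

Let $C_1\ge2$ be a constant to be chosen below. The region $|t|\le C_1\sqrt K$ contributes
$$\phi(x)\,\mathbb E\big[e^{R(\theta+i\tau)};\ |\tau|\le C_1\sqrt K\big],\qquad\tau=Z/\sqrt\omega.$$
Compose $R(\theta+i\,\cdot)$ with the projection onto this ball, and call the result $\tilde R$. By (3.3) its Lipschitz constant tends to zero. So (G1) gives $\mathbb E|e^{\tilde R(\tau)-\mathbb E\tilde R(\tau)}-1|\to0$. The contribution is therefore $\phi(x)e^{\mathbb E\tilde R(\tau)}(1+o(1))$, and its modulus is $\phi(x)e^{O(N^{1/10})}$.

For the other region, tilt the law of one observation by $e^{\theta\cdot\psi/\sqrt N}$. This factor tends to one uniformly. Put $w=N^{-1/2}\sum_kt_kw_k$. We claim that the tilted expectation satisfies

$$1-\big|\mathbb E_\theta\,e^{i(w(Y)-w(G))}\big|\ge c\min\{V(w),1/K\}.\tag{3.5}$$

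Enlarge each $J$ in (3.1) slightly, so that it is a union of intervals of length at least $c/K$ on which $w$ is affine. By (2.1), for each $J$ the left side of (3.5) is at least a constant times
$$|J|^2-\Big|\int_Je^{iw}\Big|^2=\iint_{J\times J}\big(1-\cos(w(y)-w(x))\big)\,dx\,dy.$$
If $w$ oscillates by at most $1$ on every $J$, then (3.5) follows from (3.1).

Otherwise take $J$ on which the oscillation exceeds $1$, and let $\alpha$ be an argument of $\int_Je^{iw}$. The last display is at least $|J|\int_J(1-\cos(w-\alpha))$. By continuity, $w-\alpha$ is at distance at least $\frac12$ from $2\pi\mathbb Z$ somewhere in $J$. On the affine piece containing that point, the average of $1-\cos(w-\alpha)$ exceeds an absolute positive constant. This proves (3.5).

Since $V(w)=|t|^2/N$, we obtain $|M(\theta+it)|\le M(\theta)(e^{-c|t|^2}+e^{-cN/K})$. Hence the rest of (3.4) is at most
$$\phi(x)\,e^{CN^{1/10}}\Big(\int_{|t|>C_1\sqrt K}e^{-c|t|^2}dt+e^{-cN/K}(CN)^d\Big).$$
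If $C_1$ is large, the bracket is at most $e^{-K}$ for large $N$. So this part is negligible. ∎

Let $\bar S:=S_z-Ns_z$ be the centered slack. Let $W$ be the centered Gaussian process on $[a,b]$ with the covariance of $\bar S/\sqrt N$. Put $r_N:=N^{1/6}$.

**Proposition 3.1** *Let $\Phi,\Psi:C[a,b]\to[0,1]$ be Borel functions such that $\Phi(y)\le\Psi(y')$ whenever $\|y-y'\|_\infty\le r_N$. For large $N$,*
$$\mathbb E_Q\Phi(\bar S)\le e^{CN^{1/10}}\,\mathbb E\Psi(\sqrt NW)+e^{-cN^{7/30}}.$$
*The same holds with $\bar S$ and $\sqrt NW$ interchanged. The constants do not depend on $\Phi$ or $\Psi$.*

**Proof.** At a fixed $\eta$, the difference between $\bar S$ and its linear interpolant at the knots is a sum of $N$ independent centered variables. Each is bounded by $C/K$ and has variance at most $C/K^3$. Also, $\bar S$ is $2N$-Lipschitz. Apply Bernstein's inequality on a grid of mesh $1/N$. The uniform interpolation error then exceeds $r_N/4$ with probability at most
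$$CN\exp(-cr_N^2K^3/N)\le e^{-cN^{7/30}}.$$
The same bound holds for $\sqrt NW$ by (G1). Indeed, on each cell the interpolation error of $W$ has variance at most $C/K^3$. Its derivative has variance at most $C/K$, so its expected supremum is at most $CK^{-3/2}$.

The two interpolants have the laws of $\sqrt N\mathcal LT_N$ and $\sqrt N\mathcal LZ$, for one linear map $\mathcal L$ with $\|\mathcal Lx\|_\infty\le C|x|$. Adding $Z'/N$ to the argument changes them by $o(1)$, outside an event of probability at most $e^{-K}$.

Let $\Theta(y)=\sup\{\Phi(y'):\|y'-y\|_\infty<r_N/2\}$. This function is lower semicontinuous, and $\Phi(y')\le\Theta(y)\le\Psi(y')$ whenever $\|y'-y\|_\infty<r_N/2$. Applying Lemma 3.1 to $x\mapsto\Theta(\sqrt N\mathcal Lx)$ gives both inequalities. ∎

Because outcome and benchmark share one sample, $(W,W')$ need not be Markov. We compare $W$ with
$$W^0(\eta):=\int_{-D}^\eta(\eta-x)\,\sigma_z(x)\,dB(x),$$
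whose state is Markov.

**Proposition 3.2** *Let $U\subset[a,b]$ be a finite union of nondegenerate compact intervals, let $\bar z\in\mathcal Z$, and let $k>1$. There is $C_k$ such that, for all $z$ near $\bar z$,*
$$\mathbb E\Phi(W)\le C_k\big(\mathbb E\Phi(W^0)\big)^{1-1/k},\qquad\mathbb E\Phi(W^0)\le C_k\big(\mathbb E\Phi(W)\big)^{1-1/k}$$
*for every Borel $\Phi:C(U)\to[0,1]$ that vanishes when $\int_U|y|>1$.*

**Proof.** On the closed span of $\{(\eta-\cdot)_+:\eta\in U\}$ in $\mathcal W$, the covariance forms of the two processes are $V$ and $V^0$. They are uniformly equivalent by (3.1), and
$$V^0(w)-V(w)=2\iint w(x)w(y)q(x,y)\,dx\,dy+\Big(\int w\,(q^Y-q^G)\Big)^2.$$
This is a Hilbert–Schmidt form which is continuous in $z$. The map $w\mapsto\sigma_zw$ is bounded below and norm continuous in $z$. By (G2), the law of $W|_U$ has a density $e^{\Delta_z}$ with respect to that of $W^0|_U$. Evaluated at $W^0$, the exponent $\Delta_z$ is a Wiener polynomial of degree two in $B$, and it is continuous in $L^2$ as a function of $z$.

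The variables $\int_U\varphi W^0$, $\varphi\in C(U)$, are dense in the Gaussian space spanned by $W^0|_U$, and each is $L^2$-continuous in $z$. So there is a fixed quadratic polynomial $\Delta'$ in finitely many of them such that $\|\Delta_z-\Delta'\|_{L^2}\le c_0/k$ for $z$ near $\bar z$. By (G3), $\mathbb Ee^{k|\Delta_z-\Delta'|}\le2$. Moreover, $\Delta'$ is bounded on $\{\int_U|y|\le1\}$. Hence $\mathbb E[\Phi(W^0)e^{k|\Delta_z|}]$ is bounded uniformly in $\Phi$ and $z$. Both assertions now follow from Hölder's inequality and the identities
$$\Phi e^{\Delta}=\Phi^{1-1/k}(\Phi e^{k\Delta})^{1/k},\qquad\Phi=(\Phi e^{\Delta})^{1-1/k}(\Phi e^{-(k-1)\Delta})^{1/k}.\qquad∎$$

## 4 Exact rate of convergence

We first evaluate the expectation in (2.3), allowing the decision to move with $N$.

**Proposition 4.1** *Let $z_N\to\bar z$ in $\mathcal Z$, and write $S,\mu_N,Q_N$ for $S_{z_N},\mu_{z_N},Q_{z_N}$. Let $\lambda>0$ and $t\ge0$. Let $J_0$ be a relatively open subinterval of $[a,b]$, and put $g_N:=tN^{1/5}\mathbf 1_{J_0}-1$. Then*

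$$\text{(i)}\qquad\limsup_{N\to\infty}N^{-1/5}\log\mathbb E_{Q_N}\big[e^{-\lambda\int S\,d\mu_N};\ S\ge g_N\big]\le-\lambda^{2/5}\kappa(\bar z)-\lambda t\mu_{\bar z}(J_0),$$

$$\text{(ii)}\qquad\liminf_{N\to\infty}N^{-1/5}\log\mathbb E_{Q_N}\big[e^{-\lambda\int S\,d\mu_N};\ S\ge0\big]\ge-\lambda^{2/5}\kappa(\bar z).$$

**Proof.** We take $\lambda=1$. For general $\lambda$, multiply the measures and their densities by $\lambda$ and leave $Q_N$ unchanged. Write $\mu,m,\sigma,O$ for the objects at $\bar z$. The processes $W$ and $W^0$ are taken at $z_N$. Fix $\epsilon\in(0,\gamma)$, and take $L,A,\delta$ from Lemma 2.1.

For $U\subset[a,b]$ let $\Phi_U(y):=\exp(-\int_Uy\,d\mu_N)\mathbf 1\{y\ge0\text{ on }U\}$. Then

$$e^{-2r_N\|\mu_N\|}\,\Phi_U(y)\le\Phi_U(y'+r_N)\quad\text{if }\|y-y'\|_\infty\le r_N.\tag{4.1}$$

We use the following scaling. Let $J$ be a compact interval, and let $m_J,\sigma_J>0$ be numbers with $|\sigma/\sigma_J-1|<\delta$ on $J$. Put $\ell_J=(m_J\sigma_J\sqrt N)^{-2/5}$. If $y$ is $\sqrt NW^0$ plus a constant and $\eta\in J$, then
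$$X(r)=m_J\ell_J\,y(\eta+\ell_Jr)$$
is the process of Section 2.3 with $\varsigma(r)=\sigma_{z_N}(\eta+\ell_Jr)/\sigma_J$, and $\int X\,dr=m_J\int y\,d\eta$. For large $N$, Lemma 2.1 therefore applies on blocks of length $L\ell_J$. The number of blocks in $J$ is

$$n_JN^{1/5}/L+O(1),\qquad n_J:=(m_J\sigma_J)^{2/5}|J|.\tag{4.2}$$

Part (i). Let $U$ be a finite union of disjoint compact intervals $J\subset O$, on each of which $\mathbf 1_{J_0}$ is constant. Choose them with $m_J<\min_Jm$ and $\sum n_J\ge\kappa(\bar z)/\gamma-\epsilon$. If $O$ is empty, take $U$ empty; the next display then already proves (i).

By Proposition 2.2, for large $N$ we have $S=\bar S$ on $U$, and $\mu_N$ has density at least $m_J$ on $J$. The expectation in (i) is thus at most
$$e^{-\int g_N\,d\mu_N}\ \mathbb E_{Q_N}\Phi_U(\bar S-g_N),\qquad\text{and}\qquad\liminf_N\mu_N(J_0)\ge\mu(J_0).$$

By (4.1) and Proposition 3.1, we may replace $\bar S$ by $\sqrt NW+r_N$. This costs a factor $e^{o(N^{1/5})}$ and an additive term $e^{-cN^{7/30}}$. Paths with $\int_U|W|>1$ contribute at most $e^{-c\sqrt N}$. To the remaining paths we apply Proposition 3.2.

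For $W^0$, the Markov property, Lemma 2.1(i) and (4.2) give
$$\log\mathbb E\Phi_U(\sqrt NW^0+r_N-g_N)\le-(\gamma-\epsilon)N^{1/5}\sum n_J+O(1).$$
Let $N\to\infty$, then $k\to\infty$ in Proposition 3.2, and then $\epsilon\to0$. This proves (i).

Part (ii). Let $\Phi=\Phi_{[a,b]}$. By (2.2), $\Phi(S)\ge\Phi(\bar S)$. Divide $[a,b]$ into finitely many compact intervals $J$ whose common endpoints are not atoms of $\mu$. We take intervals of two kinds:

- *regular* intervals, with $J\subset O$ and $m_J>\max_Jm$;
- *exceptional* intervals, with $m_J|J|>\mu(J)$.

They can be chosen so that

$$\sum_{\rm regular}n_J\le\kappa(\bar z)/\gamma+\epsilon,\qquad(\gamma+\epsilon+A)\sum_{\rm exceptional}n_J\le\epsilon.\tag{4.3}$$

To see this, let short regular intervals carry nearly all of $\mu(O)$. Since $\mu$ is singular off $O$, the rest of $[a,b]$ splits into intervals of small total length and intervals of small total mass. For each of these two groups, Hölder's inequality gives
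$$\sum\mu(J)^{2/5}|J|^{3/5}\le\Big(\sum\mu(J)\Big)^{2/5}\Big(\sum|J|\Big)^{3/5}.$$
The right side is small and is unchanged by further subdivision. This gives (4.3).

Put $y=\sqrt NW^0-r_N$. We impose three requirements on $y$.

1. The scaled state at $a$ lies in $\mathcal K$. The vector $(W^0(a),(W^0)'(a))$ is a uniformly nondegenerate Gaussian, so this has probability at least $cN^{-2/5}$.
2. In each $J$, the event of Lemma 2.1(ii) occurs on consecutive blocks until the right endpoint of $J$ is passed.
3. If another interval follows, a stretch of length $O(N^{-1/5})$ leads to $\mathcal K$ in the scaling of that interval, with $0<y\le CN^{1/5}$ on the stretch.

The scalings of different intervals differ by constant factors, and $\sigma_{z_N}$ tends to a constant on each connecting stretch. So each instance of the third requirement has conditional probability bounded below, by (2.5) and the continuity argument used for Lemma 2.1(ii).

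On the resulting event, $0<y\le CN^{1/5}$ on $[a,b]$. Neighborhoods of width $O(N^{-1/5})$ of the common endpoints have $\mu_N$-mass $o(1)$, so they contribute $o(N^{1/5})$ to $\int y\,d\mu_N$. Away from them, a regular block contributes at most its scaled area $\int X$. An exceptional interval contributes at most
$$\mu_N(J)\,A/(m_J\ell_J)\le An_JN^{1/5}.$$
By the Markov property, Lemma 2.1(ii), (4.2) and (4.3),
$$\log\mathbb E\big[\Phi(y);\ y\le CN^{1/5}\big]\ge-\big[(\gamma+\epsilon)(\kappa(\bar z)/\gamma+\epsilon)+\epsilon+o(1)\big]N^{1/5}.$$

Since $\int_a^b|W^0|\le1$ on this event, Proposition 3.2 with $k$ arbitrarily large transfers the bound to $\mathbb E\Phi(\sqrt NW-r_N)$. Then (4.1) and Proposition 3.1 transfer it to $\mathbb E_{Q_N}\Phi(\bar S)$. The additive error is negligible because $7/30>1/5$. Finally let $\epsilon\to0$. ∎

This leads to the main result.

**Theorem 4.1 (Two-term expansion)** *Let Assumptions 2.1 and 2.2 hold.*

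*(i) The function $\kappa$ in (2.4) is continuous on $\mathcal Z$. Uniformly in $z\in\mathcal Z$,*
$$\log\operatorname{Prob}\{z\in\mathcal F_N\}=-NI(z)-\kappa(z)N^{1/5}+o(N^{1/5}).$$

*(ii) Let $\beta:=\min_{\mathcal Z}I$ and $\kappa^*:=\min\{\kappa(z):z\in\mathcal Z,\ I(z)=\beta\}$. Then*
$$\log\operatorname{Prob}\{\mathcal F_N\cap\mathcal Z\ne\emptyset\}=-\beta N-\kappa^*N^{1/5}+o(N^{1/5}).\tag{4.4}$$

*(iii) Fix $z\in\mathcal Z$. Conditionally on $z\in\mathcal F_N$,*
$$N^{4/5}\cdot\frac1N\sum_{i=1}^N\big[u_z(G(z,\xi^i))-u_z(Y(\xi^i))\big]\to\frac25\kappa(z)\quad\text{in probability.}$$

**Proof.** Part (i). By (2.3) and Proposition 4.1 with $t=0$ and $\lambda=1$,
$$N^{-1/5}\big(\log\operatorname{Prob}\{z_N\in\mathcal F_N\}+NI(z_N)\big)\to-\kappa(\bar z)\quad\text{whenever }z_N\to\bar z.$$
On a compact set, this implies uniform convergence and continuity of the limit.

Part (ii). The lower bound follows from (i). For the upper bound, take an $N^{-2}$-net of $\mathcal Z$ with at most $CN^{2n}$ points. If $\mathcal F_N$ meets $\mathcal Z$ and $N$ is large, then $S_z\ge-1$ at some point $z$ of the net. Let $z_N$ be the net point at which this event is most likely. Along any subsequence with $z_N\to\bar z$, (2.3) and Proposition 4.1(i) bound the left side of (4.4) by
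$$-NI(z_N)-\kappa(\bar z)N^{1/5}+o(N^{1/5}).$$
Here $I(z_N)\ge\beta$, and either $I(\bar z)>\beta$ or $\kappa(\bar z)\ge\kappa^*$. This proves (4.4).

Part (iii). The sum equals $\int S_z\,d\mu_z$. By (2.3) and Proposition 4.1, for every $\lambda>0$,
$$N^{-1/5}\log\mathbb E\big[e^{-(\lambda-1)\int S_z\,d\mu_z}\,\big|\,z\in\mathcal F_N\big]\to-(\lambda^{2/5}-1)\kappa(z).$$
Apply Chernoff's bound with $\lambda$ close to $1$ on either side. ∎

Two choices of $\mathcal Z$ are of particular interest when $Z_0$ is compact and $\mathcal F\neq\emptyset$. In each case $\mathcal Z$ must be nonempty and satisfy Assumption 2.2.

- For $\mathcal Z=\{z\in Z_0:d(z,\mathcal F)\ge\alpha\}$, formula (4.4) gives the probability that the deviation of $\mathcal F_N$ from $\mathcal F$ is at least $\alpha$.
- Suppose that $H$ does not depend on $\xi$, and let $\vartheta^*$ and $\vartheta_N$ be the optimal values of (1.1) and (1.2). For $\mathcal Z=\{z\in Z_0:H(z)\le\vartheta^*-\alpha\}$, it gives $\operatorname{Prob}\{\vartheta_N\le\vartheta^*-\alpha\}$.

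Whenever $\mathcal Z\cap\mathcal F=\emptyset$, we have $\beta>0$. The sample size from which the probability in (4.4) stays below $e^{-x}$ is then
$$x/\beta-\kappa^*\beta^{-6/5}x^{1/5}+o(x^{1/5}),\qquad x\to\infty.$$

We turn to stationary points. For $\bar z\in\mathcal Z$, the gradients of the objective and of the constraints under $Q_{\bar z}$ are
$$\chi_0:=\mathbb E_{Q_{\bar z}}[\nabla_zH(\bar z,\xi)],\qquad\chi(\eta):=-\mathbb E_{Q_{\bar z}}\big[\nabla_zG(\bar z,\xi)\mathbf 1\{G(\bar z,\xi)<\eta\}\big].$$
The function $\chi$ is continuous. Let $\mathcal T$ be the linear space parallel to the affine hull of $Z_0$.

**Theorem 4.2 (Stationary points)** *Let Assumptions 2.1 and 2.2 hold. Suppose that some $\bar z\in\mathcal Z$ with $I(\bar z)=\beta$ and $\kappa(\bar z)=\kappa^*$ lies in the relative interior of $Z_0$ and satisfies:*

*(a) (sharpness) for every nonzero $d\in\mathcal T$ with $\chi_0^Td\le0$, there is $\eta\in\operatorname{supp}\mu_{\bar z}$ with $\chi(\eta)^Td>0$;*

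*(b) (constraint qualification) some $d_0\in\mathcal T$ satisfies $\chi(\eta)^Td_0<0$ at every zero $\eta\in[a,b]$ of $s_{\bar z}$;*

*(c) (cone condition) for some $\theta_0>0$ and all small $r>0$, there is $z^r\in Z_0$ with $|z^r-\bar z|\le r$ such that $\mathcal Z$ contains every point of $Z_0$ within $\theta_0r$ of $z^r$.*

*Then*
$$\log\operatorname{Prob}\{\text{(1.2) has a stationary point in }\mathcal Z\}=-\beta N-\kappa^*N^{1/5}+o(N^{1/5}),$$
*and the same holds with local minimizers in place of stationary points.*

**Proof.** Stationary points and local minimizers are feasible, so (4.4) gives the upper bound.

By (a) and compactness, there are $\theta>0$ and finitely many relatively open intervals $J_j\subset[a,b]$ with $\mu_{\bar z}(J_j)>0$ such that

$$\max\Big\{\chi_0^Td,\ \max_j\inf_{\eta\in J_j}\chi(\eta)^Td\Big\}\ge2\theta|d|\quad\text{for all }d\in\mathcal T.\tag{4.5}$$

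Fix $\epsilon>0$. Let $z_N=z^r$ with $r=\epsilon N^{-4/5}$, and put $t=\theta\theta_0\epsilon$. Choose $\theta'\in(0,\theta)$ so small that $\chi(\eta)^Td_0<-\theta'|d_0|$ whenever $s_{\bar z}(\eta)\le\theta'$.

There is a closed ball $\mathcal B$ around $\bar z$ such that, outside an event of $Q_{z_N}$-probability at most $Ce^{-cN}$,

$$|\nabla h_N(z)-\chi_0|\le\theta',\qquad|f_N(z,\eta)+s_{\bar z}(\eta)|\le\theta',\qquad\sup_{\zeta\in\partial_zf_N(z,\eta)}|\zeta-\chi(\eta)|\le\theta'\tag{4.6}$$

for all $z\in\mathcal B$ and $\eta\in[a,b]$. Indeed, $Q_{z_N}\to Q_{\bar z}$ in total variation, and Hoeffding's inequality applies at $\bar z$ and finitely many levels. The remaining error is controlled by uniform continuity and by the fractions of the $G(\bar z,\xi^i)$ in finitely many short intervals. These fractions are small, again by Hoeffding's inequality, because $G(\bar z,\xi)$ has a bounded density.

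Let $\mathcal E_N$ be the event that $z_N\in\mathcal F_N$, that (4.6) holds, and that each $J_j$ contains a level $\eta_j$ with $f_N(z_N,\eta_j)\ge-tN^{-4/5}$. By (2.3) and Proposition 4.1 with $J_0=J_j$, the last two requirements hold with conditional probability tending to one given the first. Since $I$ is Lipschitz,

$$\log\operatorname{Prob}(\mathcal E_N)\ge-\beta N-(\kappa^*+C\epsilon+o(1))N^{1/5}.\tag{4.7}$$

On $\mathcal E_N$, let $\hat z$ minimize $h_N$ over $\mathcal F_N\cap\mathcal B$, and put $d=\hat z-z_N$. From $h_N(\hat z)\le h_N(z_N)$ and (4.6) we get $\chi_0^Td\le\theta|d|$. If $d\ne0$, then (4.5) and the mean value theorem give, for some $j$,
$$0\ge f_N(\hat z,\eta_j)\ge-tN^{-4/5}+\theta|d|.$$
Hence $|d|\le\theta_0r$. So $\hat z\in\mathcal Z$, and for large $N$ it is a local minimizer of (1.2).

The function $f_N(z,\cdot)$ is convex between consecutive points of $\{a,b,Y(\xi^1),\dots,Y(\xi^N)\}\cap[a,b]$. So finitely many levels describe $\mathcal F_N$, and the Fritz John rule [4, Theorem 6.1.1] applies at $\hat z$. By (4.6), every subgradient of an active constraint has negative inner product with $d_0$. The multiplier of the objective is therefore nonzero, and $\hat z$ is stationary. Letting $\epsilon\to0$ in (4.7) completes the proof. ∎

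Condition (a) holds, for instance, if the vectors $\chi(\eta)$, $\eta\in\operatorname{supp}\mu_{\bar z}$, span $\mathbb R^n$ and $-\chi_0=\int\chi\,d\nu$ for some $\nu\in\mathcal M$ with the same support as $\mu_{\bar z}$. By (4.5), it persists under small changes of $\nabla_zH$.

By Proposition 2.2, $\kappa(z)>0$ exactly when $O_z\ne\emptyset$, and this is an open condition on $z$. In the following example the second term is present at every accuracy.

**Example 4.1** Let $-1<a<b<1$ and $p(x)=\frac{35}{32}(1-x^2)_+^3$. Let $\mu\ne0$ have a continuous density $m$ which vanishes at $a$ and $b$. Put $u=u_\mu$ and $\Pi(z)=\int pe^{-zu}$.

Let $\xi_1$ be uniform on $[0,1]$, and let $Y=\xi_2$ be independent of $\xi_1$ with density $p$. Let $G(z,\xi)$ be the $\xi_1$-quantile of the density $pe^{-2zu}/\Pi(2z)$. Take $H=-z$ and $Z_0=[-\alpha_0,1]$ with $\alpha_0>0$. Both assumptions hold, and $\partial_zG<0$ almost surely.

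By monotonicity, the true problem has the single stationary point $0$. The SAA problem, when feasible, has the single stationary point $z_N=\max\mathcal F_N$. For $\alpha\in(0,1]$, the event $\{z_N\ge\alpha\}$ equals $\{\alpha\in\mathcal F_N\}$.

Under the tilt by $\alpha\mu$, both $G(\alpha,\xi)$ and $Y$ have density $pe^{-\alpha u}/\Pi(\alpha)$. So (2.2) holds with $s\equiv0$, and $\mu_\alpha=\alpha\mu$. Theorem 4.1 gives

$$\log\operatorname{Prob}\{z_N\ge\alpha\}=-N\log\frac{\Pi(2\alpha)}{\Pi(\alpha)^2}-\gamma N^{1/5}\int_a^b\Big(\frac{2\alpha^2m^2\,p\,e^{-\alpha u}}{\Pi(\alpha)}\Big)^{1/5}d\eta+o(N^{1/5}).$$

For $\alpha>\alpha_0$, this is exactly the probability bounded in [17, Theorem 4.2].

The effect also occurs in the linear portfolio model. Start from a density of $\xi$ as described after Assumption 2.2, under which $\bar z^T\xi$ and $y^T\xi$ have the same law. Multiply it by $e^{u(y^T\xi)-u(\bar z^T\xi)}$, with $u$ as in the example, and normalize. Then (2.2) gives $\mu_{\bar z}=\mu$, and so $\kappa(\bar z)>0$.

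## 5 Concluding remarks

Under Assumptions 2.1 and 2.2, one utility function governs the probability that SAA accepts a wrong decision. Its exponential moment gives the rate, and its curvature gives a correction of order $N^{1/5}$. When that correction is present, a wrongly accepted decision beats the benchmark in this utility by a sample margin of order $N^{-4/5}$.

The results have three limitations. If $\mu_z$ is singular, then $\kappa(z)=0$, and we show only that the correction is $o(N^{1/5})$. Theorem 4.2 covers the case in which feasibility is the obstacle to stationarity, and it does not give the rate at which truly feasible but nonstationary decisions become SAA stationary points. Finally, $\gamma$ is defined as a limit, and we do not know a closed form for it.
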